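# ERROR ESTIMATES FOR BANG-BANG SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH FINITELY MANY STATE CONSTRAINTS, AND THE GAUSS CIRCLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semilinear elliptic control problems with control bounds, finitely many integral equality and inequality state constraints, and a cost that depends only on the state. The data are smooth and the domain is smooth and convex. States are discretized by linear finite elements and controls by piecewise constants. We study bang-bang local solutions with a nondegenerate switching surface, under a qualification condition and a second order condition posed on that surface. On quasi-uniform meshes, the controls (in $L^1$), states, adjoint states and Lagrange multipliers converge with order $h$. On blockwise uniform meshes the last three converge faster if the switching surface is curved. In dimension two the order is $h^{4/3}$ when the curvature has at most simple interior zeros, and this is optimal for that class of curves. In dimension three it is at least $h^{3/2}|\log h|$ when the Gaussian curvature does not vanish. Finally, we give a problem and a family of meshes for which finding the order of convergence of the multiplier is equivalent to the Gauss circle problem.

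**Mathematics Subject Classification.** 49K20, 49K30, 49M25, 65N30, 11P21.

*Keywords and phrases:* bang-bang control, state constraints, semilinear elliptic equation, finite element method, superconvergence, lattice points.

## 1. INTRODUCTION

This paper deals with the finite element approximation of a distributed control problem for a semilinear elliptic equation, with bounds on the control and finitely many equality and inequality constraints on the state. Casas [3] obtained error estimates for the controls, states and Lagrange multipliers of such problems when the cost is strongly convex in the control. He stated as an open problem the bang-bang case, in which the control does not appear in the cost. Two of his hypotheses fail there. The second derivative of the Lagrangian is no longer coercive in $L^2$. Moreover, his qualification condition asks for linear independence of the constraints on the set where the control bounds are inactive, and this set now has measure zero.

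We solve this problem for smooth data, the Laplace operator and integral constraints, when the optimal control switches across a nondegenerate surface $\Sigma$. The surface may reach the boundary. Singular arcs are not considered. Both hypotheses of [3] are replaced by conditions on $\Sigma$, and our second order condition is the strict form of a necessary one. For the discretization of [3] we prove the following.

- On quasi-uniform meshes, the controls in $L^1$, the states in $L^2$, the adjoint states in $L^\infty$ and the multipliers converge with order $h$ (Theorem 5.2).
- If the meshes are uniform on blocks whose faces are transversal to $\Sigma$, the last three errors are smaller (Theorem 6.4). In dimension two they are $O(h^{4/3})$ if the curvature of $\Sigma$ has only simple zeros, none of them on the boundary. In dimension three they are $O(h^{3/2}|\log h|)$ if the Gaussian curvature does not vanish, and $O(h^{6/5})$ if $\Sigma$ has no planar points.
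- In dimension two, the orders $1$ and $4/3$ cannot be improved under the respective assumptions (Theorem 7.1).
- For a linear problem with one equality constraint and a circular switching curve, on meshes given explicitly near that curve for all small real $h$, the multiplier converges with order $\gamma\in(1,2)$ if and only if the disc of radius $R$ centered at the origin contains $\pi R^2+O(R^{2-\gamma})$ integer points (Theorem 7.2).

Several papers treat the discretization of bang-bang problems without state constraints. Deckelnick and Hinze [11] studied the variational discretization, in which the control is not discretized, for a linear equation. Following the second order analysis of Casas [4], nonlinear problems were treated by Casas, Wachsmuth and Wachsmuth [7], Casas and Mateos [6] and Jork [18]. See also Fuica and Jork [13] for the Navier–Stokes equations, and Bonifacius, Pieper and Vexler [2] for time optimal control of the heat equation with one terminal inequality constraint. As far as we know, the estimates published for piecewise constant bang-bang controls do not exceed order one, and do not cover equality state constraints or their multipliers. With a Tikhonov term, superconvergence for piecewise constant controls is known from Meyer and Rösch [21]. It relies on the Lipschitz continuity of the optimal control, which is lost here.

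Several of our tools are borrowed. The surface term in the second order condition was found, without state constraints, by Christof and Wachsmuth [8]. Stability of the optimality system of affine problems is studied in [12], and differentiability of the sign of the adjoint state in [23]. The smoothing and Poisson summation of Section 6 are the classical method for counting lattice points; see Hlawka [16], and Colin de Verdière [10] for inflection points. Averaging over translations goes back to Kendall [19]. Lattice point theory has also been applied to the digitization of a given set [20]. In our case the digitized set is unknown, since it is determined by the discrete optimality system. We show that the whole error is equivalent, up to $O(h^2|\log h|)$, to a negative norm of a rounding defect. We then estimate this norm uniformly over the surfaces close to $\Sigma$.

The paper is organized as follows. Section 2 states the problem. Section 3 contains the optimality conditions and a stability theorem. In Section 4 we define the discrete problems and prove that they have local solutions near the given one. Sections 5 and 6 give the error estimates on quasi-uniform and blockwise uniform meshes, and Section 7 discusses their optimality.

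## 2. THE CONTROL PROBLEM

Let $\alpha<\beta$ be real numbers, let $n_e,n_i\ge0$ be integers and set $m=n_e+n_i$. The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n=2$ or $3$, is open, bounded and convex, with boundary $\Gamma$ of class $C^\infty$.

**(A2)** The functions $f,L,g_1,\dots,g_m$ belong to $C^\infty(\bar\Omega\times\mathbb R)$, and $\partial_yf\ge0$.

Let $U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$, and let $y_u$ be the solution of
$$-\Delta y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$
We set $g_0=L$, $G_j(u)=\int_\Omega g_j(x,y_u)\,dx$, $J=G_0$ and $G=(G_1,\dots,G_m)$. The control problem is
$$
(\mathrm P)\quad\begin{cases}\min J(u),\quad u\in U_{ad},\\ G_j(u)=0,\quad 1\le j\le n_e,\\ G_j(u)\le0,\quad n_e<j\le m.\end{cases}
$$
Local solutions are understood in the sense of $L^1(\Omega)$. We often omit the argument $x$, and $\|\cdot\|_\infty$ is the supremum norm.

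The functionals $G_j$ are of class $C^2$ on $L^\infty(\Omega)$; see [3, Sect. 2]. We have $G_j'(u)v=\int_\Omega\varphi_j(u)v\,dx$, where $\varphi_j(u)$ solves
$$-\Delta\varphi+\partial_yf(y_u)\varphi=\partial_yg_j(y_u)\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\Gamma.\tag{2.1}$$
For $\lambda\in\mathbb R^m$ we write $\varphi(u,\lambda)=\varphi_0(u)+\sum_{j=1}^m\lambda_j\varphi_j(u)$.

For $1<p<\infty$, with conjugate exponent $p'$, let $W^{2,p}_\Gamma=W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)$ and
$$\|v\|_{*,p}=\sup\Big\{\int_\Omega vw\,dx:\ w\in W^{2,p'}_\Gamma,\ \|w\|_{W^{2,p'}}\le1\Big\},\qquad\|v\|_*=\|v\|_{*,2}.$$

**Lemma 2.1.** *For $u,v\in U_{ad}$, $1<p<\infty$ and $0\le j\le m$, the difference $e=y_u-y_v$ satisfies*
$$C^{-1}\|u-v\|_{*,p}\le\|e\|_{L^p}\le C\|u-v\|_{*,p},\qquad\|\varphi_j(u)-\varphi_j(v)\|_{W^{2,p}}\le C\|e\|_{L^p},\tag{2.2}$$
$$G_j(u)-G_j(v)=\int_\Omega\varphi_j(v)(u-v)\,dx+\frac12\int_\Omega\big[\partial_y^2g_j(y_v)-\varphi_j(v)\partial^2_yf(y_v)\big]e^2\,dx+O(\|e\|_{L^3}^3).\tag{2.3}$$
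*If $u_k\to u$ weakly\* in $U_{ad}$, then $y_{u_k}\to y_u$ in $C^1(\bar\Omega)$ and $\varphi_j(u_k)\to\varphi_j(u)$ in $C^3(\bar\Omega)$.*

*Proof.* By elliptic regularity [14, Ch. 9], the states are bounded in $W^{2,p}(\Omega)$ and the adjoint states in $W^{4,p}(\Omega)$, for every finite $p$. Compact embeddings give the last assertion.

We have $-\Delta e+ce=u-v$ with $0\le c\le C$, and $-\Delta+c:W^{2,p'}_\Gamma\to L^{p'}(\Omega)$ is an isomorphism with uniform bounds. Duality gives the first part of (2.2). The second follows by subtracting the equations (2.1). To obtain (2.3), test the equation for $e$ with $\varphi_j(v)$ and expand $f$ and $g_j$ to second order. $\square$

Fix $\varrho\in C^\infty(\bar\Omega)$ with $\varrho>0$ in $\Omega$, and with $\varrho=0$ and $\nabla\varrho\ne0$ on $\Gamma$. For functions vanishing on $\Gamma$, $1<p<\infty$ and $k\ge0$, we have the Hardy inequalities
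$$\|w/\varrho\|_{W^{1,p}}\le C\|w\|_{W^{2,p}},\qquad\|w/\varrho\|_{C^k(\bar\Omega)}\le C\|w\|_{C^{k+1}(\bar\Omega)}.\tag{2.4}$$
After flattening the boundary, they follow from $w(x',x_n)/x_n=\int_0^1\partial_nw(x',tx_n)\,dt$.

## 3. FIRST AND SECOND ORDER OPTIMALITY CONDITIONS

Let $\mathcal K$ be the set of pairs $(b,\lambda)\in\mathbb R^m\times\mathbb R^m$ such that
$$b_j=0\ \text{ for }j\le n_e,\qquad b_j\le0\le\lambda_j\ \text{ and }\ \lambda_jb_j=0\ \text{ for }j>n_e.$$
If $u$ is a local solution of (P), the multiplier rule [9] provides $(\mu_0,\mu)\neq0$ with
$$\mu_0\ge0,\qquad(G(u),\mu)\in\mathcal K,\qquad\int_\Omega\sum_{j=0}^m\mu_j\varphi_j(u)\,(v-u)\,dx\ge0\quad\forall v\in U_{ad}.\tag{3.1}$$
We call $\lambda$ a *Lagrange multiplier* of $u$ if (3.1) holds for $(1,\lambda)$. For a function $\varphi$ we define
$$B(\varphi)(x)=\begin{cases}\alpha&\text{if }\varphi(x)\ge0,\\ \beta&\text{if }\varphi(x)<0.\end{cases}$$
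If $\lambda$ is a Lagrange multiplier of $u$, then $u=B(\varphi(u,\lambda))$ almost everywhere on $\{\varphi(u,\lambda)\neq0\}$.

Let $\bar u$ be a feasible control with a Lagrange multiplier $\bar\lambda$. We write $\bar y=y_{\bar u}$, $\bar\varphi_j=\varphi_j(\bar u)$, $\bar\varphi=\varphi(\bar u,\bar\lambda)$ and
$$I_0=\{j\ge1:G_j(\bar u)=0\},\qquad\bar s=\bar\varphi/\varrho\in C^2(\bar\Omega),\qquad\Sigma=\{x\in\bar\Omega:\bar s(x)=0\}.$$
We say that $\bar u$ is a *regular bang-bang control* if $\Sigma\ne\emptyset$ and the following conditions hold.

**(R1)** $\nabla\bar s\neq0$ on $\Sigma$, and $\nabla\bar s$ is not normal to $\Gamma$ at any point of $\Sigma\cap\Gamma$.

**(R2)** The restrictions to $\Sigma$ of the functions $\bar\varphi_j$, $j\in I_0$, are linearly independent.

From now on $\bar u$ is such a control. Then $\bar u=B(\bar\varphi)$, and $\Sigma$ is a compact $C^2$ hypersurface transversal to $\Gamma$. We denote surface measure by $\sigma$ and set $\nu=\nabla\bar s/|\nabla\bar s|$. On $\Sigma$ we have $|\nabla\bar\varphi|=\varrho|\nabla\bar s|$. Condition (R2) replaces the qualification condition of [3]. It provides functions $v_i\in C(\Sigma)$ with
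$$\int_\Sigma\bar\varphi_jv_i\,d\sigma=\delta_{ij},\qquad i,j\in I_0.\tag{3.2}$$

We introduce coordinates near $\Sigma$. By (R1) and a partition of unity, there is a smooth vector field $X$ on $\bar\Omega$, tangent to $\Gamma$, with $X\cdot\nabla\bar s\ge2$ on $\Sigma$. For small $t_0$, its flow $\Theta$ maps $\Sigma\times[-t_0,t_0]$ diffeomorphically onto a neighborhood $V$ of $\Sigma$ in $\bar\Omega$ on which $X\cdot\nabla\bar s\ge1$. The Jacobian $\mathcal J(x,t)$ is bounded above and below and is Lipschitz in $t$, and $\mathcal J(x,0)=X\cdot\nu$. Since $|X\cdot\nabla\varrho|\le C\varrho$, the numbers $\varrho(\Theta(x,t))$ and $\varrho(x)$ are comparable.

Given $\tau\in C(\Sigma)$ with $|\tau|<t_0$, let $u$ equal $\bar u$ outside $V$. At $\Theta(x,t)$, let it equal $\beta$ if $t<\tau(x)$ and $\alpha$ otherwise. Then
$$\int_\Omega(u-\bar u)w\,dx=(\beta-\alpha)\int_\Sigma\int_0^{\tau(x)}w(\Theta(x,t))\,\mathcal J(x,t)\,dt\,d\sigma(x).\tag{3.3}$$
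For small $v\in C(\Sigma)$ we denote by $u[v]$ the control corresponding to $\tau=v/((\beta-\alpha)X\cdot\nu)$. From (3.3), Lemma 2.1 and the embedding $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$ we get
$$\Big|\int_\Omega(u[v]-\bar u)w\,dx-\int_\Sigma vw\,d\sigma\Big|\le C\|v\|_\infty^{1+\theta}\|w\|_{C^{0,\theta}(\bar\Omega)},\qquad0<\theta\le1,\tag{3.4}$$
$$G_j(u[v])=G_j(\bar u)+\int_\Sigma\bar\varphi_jv\,d\sigma+O(\|v\|_\infty^2).\tag{3.5}$$

Let $\mathcal N$ be a small ball around $\bar\varphi$ in $\{\varphi\in C^2(\bar\Omega):\varphi|_\Gamma=0\}$. By (2.4) we can choose it so that, for $\varphi\in\mathcal N$, the function $s=\varphi/\varrho$ has two properties. First, $X\cdot\nabla s\ge1/2$ in $V$. Second, outside $\Theta(\Sigma\times(-t_0/2,t_0/2))$ it has the sign of $\bar s$ and $|s|\ge c>0$.

The usual structural condition $|\{|\bar\varphi|\le\delta\}|\le C\delta$ fails by a logarithm when $\Sigma$ meets $\Gamma$. The next lemma gives a substitute.

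**Lemma 3.1.** (i) *For $\varphi\in\mathcal N$, $\delta>0$, $1<p<\infty$ and $w\in W_\Gamma^{2,p}$,*
$$\int_{\{|\varphi|\le\delta\}}|w|\,dx\le C\delta\|w\|_{W^{2,p}},\qquad\int_\Sigma\frac{|w|}\varrho\,d\sigma\le C\|w\|_{W^{2,p}}.\tag{3.6}$$
*In particular, for every bounded measurable $\tilde\varphi$,*
$$\|B(\tilde\varphi)-B(\varphi)\|_*\le C\|\tilde\varphi-\varphi\|_\infty.\tag{3.7}$$

(ii) *Let $\varphi_k\in\mathcal N$ converge to $\bar\varphi$ in $C^2(\bar\Omega)$, let $0<t_k\to0$, and suppose that $(\varphi_k-\bar\varphi)/t_k\to\psi$ uniformly. Then, for every $w\in C^1(\bar\Omega)$ vanishing on $\Gamma$,*
$$\frac1{t_k}\int_\Omega(B(\varphi_k)-\bar u)w\,dx\to-(\beta-\alpha)\int_\Sigma\frac{\psi w}{|\nabla\bar\varphi|}\,d\sigma.$$

*Proof.* (i) For $x\in\Sigma\cap\Omega$ put $w^\sharp(x)=\sup_t|(w/\varrho)(\Theta(x,t))|$. Integration along the flow lines and (2.4) give
$$\int_\Sigma w^\sharp\,d\sigma\le C\|w/\varrho\|_{W^{1,1}}\le C\|w\|_{W^{2,p}}.$$
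This contains the second inequality of (3.6). On the flow line through $x$, the set $\{|\varphi|\le\delta\}$ has length at most $C\delta/\varrho(x)$, and $|w|\le C\varrho(x)w^\sharp(x)$. This bounds the integral over $V$. Outside $V$, the inequality $|\varphi|\le\delta$ implies $\varrho\le C\delta$, so that $|w|\le C\delta|w/\varrho|$. This proves (3.6). Estimate (3.7) follows because $B(\tilde\varphi)=B(\varphi)$ wherever $|\varphi|>\|\tilde\varphi-\varphi\|_\infty$.

(ii) Let $s_k=\varphi_k/\varrho$. Formula (3.3) holds for $B(\varphi_k)$, with $\tau_k(x)$ the zero of $s_k(\Theta(x,\cdot))$. By the mean value theorem, $\tau_k(x)=-s_k(x)/(X\cdot\nabla s_k)(\Theta(x,t'))$ for some $|t'|\le|\tau_k(x)|$. Hence, on $\Sigma\cap\Omega$,
$$\frac{|\tau_k|}{t_k}\le\frac C\varrho,\qquad\frac{\tau_k}{t_k}\to-\frac{\psi}{|\nabla\bar\varphi|\,X\cdot\nu}.$$
Since $|w(\Theta(x,t))|\le C\varrho(x)$, dominated convergence applies. $\square$

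We turn to the second order conditions. Set
$$\bar A=-\Delta+\partial_yf(\bar y),\qquad\bar q=\partial_y^2L(\bar y)+\sum_{j=1}^m\bar\lambda_j\partial_y^2g_j(\bar y)-\bar\varphi\,\partial_y^2f(\bar y).$$
For $v\in C(\Sigma)$ define $z_v\in L^2(\Omega)$ by
$$\int_\Omega z_v\,\bar Aw\,dx=\int_\Sigma vw\,d\sigma\quad\forall w\in W^{2,2}_\Gamma,\tag{3.8}$$
and let
$$Q(v)=\int_\Omega\bar q\,z_v^2\,dx+\frac1{\beta-\alpha}\int_\Sigma|\nabla\bar\varphi|\,v^2\,d\sigma.$$
The *critical cone* $C_{\bar u}$ consists of the functions $v\in C(\Sigma)$ such that, for $j\in I_0$,
$$\int_\Sigma\bar\varphi_jv\,d\sigma\ \begin{cases}=0&\text{if }j\le n_e\text{ or }\bar\lambda_j>0,\\ \le0&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** *If the regular bang-bang control $\bar u$ is a local solution of* (P), *then $Q(v)\ge0$ for all $v\in C_{\bar u}$.*

*Proof.* For small $t>0$ consider the continuous map
$$c\mapsto c-\Big(G_j\big(u[tv+\textstyle\sum_{i\in I_0}c_iv_i]\big)-t\displaystyle\int_\Sigma\bar\varphi_jv\,d\sigma\Big)_{j\in I_0}.$$
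By (3.2) and (3.5) it is bounded by $C(t+|c|)^2$. Brouwer's theorem gives a fixed point $c=O(t^2)$. The corresponding control $u_t$ is feasible and satisfies $\bar\lambda\cdot G(u_t)=0$.

By (3.4) with $\theta=1/2$, we have $(y_{u_t}-\bar y)/t\to z_v$ in $L^2(\Omega)$. By (3.3),
$$\int_\Omega\bar\varphi(u_t-\bar u)\,dx=\frac{t^2}{2(\beta-\alpha)}\int_\Sigma|\nabla\bar\varphi|v^2\,d\sigma+o(t^2).$$
Applying (2.3) to $J+\bar\lambda\cdot G$ we obtain $0\le J(u_t)-J(\bar u)=\frac12t^2Q(v)+o(t^2)$. $\square$

Our second order assumption is the strict form of this inequality:
$$Q(v)>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{3.9}$$
Strict complementarity is not required. In the next theorem it is essential that the defect in the relation $u=B(\varphi)$ is measured in the weak norm $\|\cdot\|_*$, which allows for cancellation.

**Theorem 3.3.** *Let $\bar u$ be a regular bang-bang control satisfying* (3.9). *There exist $r,C>0$ such that*
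$$\|y_u-\bar y\|_{L^2}+\|\varphi(u,\lambda)-\bar\varphi\|_\infty+|\lambda-\bar\lambda|\le C\big(\|u-B(\varphi(u,\lambda))\|_*+|b-G(u)|\big)$$
*whenever $u\in U_{ad}$, $(b,\lambda)\in\mathcal K$ and $\|u-\bar u\|_{L^1}+|\lambda-\bar\lambda|+|b-G(u)|\le r$.*

*Proof.* Let $R$ be the sum in parentheses and let $t=\|\varphi(u,\lambda)-\bar\varphi\|_\infty+|\lambda-\bar\lambda|$. By (2.2) and (3.7),
$$\|y_u-\bar y\|_{L^2}\le C\|u-\bar u\|_*\le C(R+t).\tag{3.10}$$
It is therefore enough to prove $t\le CR$. Suppose that this fails. Then there are $(u_k,\lambda_k,b_k)\to(\bar u,\bar\lambda,G(\bar u))$ with $(b_k,\lambda_k)\in\mathcal K$, $t_k>0$ and $R_k/t_k\to0$. By Lemma 2.1, $\varphi_k=\varphi(u_k,\lambda_k)\to\bar\varphi$ in $C^3(\bar\Omega)$, so $t_k\to0$. Put
$$z_k=\frac{y_{u_k}-\bar y}{t_k},\qquad\psi_k=\frac{\varphi_k-\bar\varphi}{t_k},\qquad\xi_k=\frac{\lambda_k-\bar\lambda}{t_k}.$$
By (3.10) we may assume that $z_k\rightharpoonup z$ in $L^2(\Omega)$ and $\xi_k\to\xi$.

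*The adjoint equation.* Subtracting the adjoint equations gives $\bar A\psi_k=q_kz_k+\sum_j\xi_{kj}\partial_yg_j(\bar y)$, where $q_k\to\bar q$ uniformly. Thus $\psi_k$ converges weakly in $H^2(\Omega)$, and hence uniformly, to a function $\psi\in W^{2,2}_\Gamma$ with
$$\bar A\psi=\bar qz+\sum_{j=1}^m\xi_j\partial_yg_j(\bar y),\qquad\|\psi\|_\infty+|\xi|=1.\tag{3.11}$$

*The state equation.* We have $-\Delta z_k+c_kz_k=(u_k-\bar u)/t_k$, where $c_k\to\partial_yf(\bar y)$ uniformly. Test this equation with a smooth $w$ vanishing on $\Gamma$. Since $R_k/t_k\to0$, Lemma 3.1(ii) yields
$$\int_\Omega z\,\bar Aw\,dx=\int_\Sigma vw\,d\sigma,\qquad v=-(\beta-\alpha)\frac{\psi}{|\nabla\bar\varphi|}.$$
As $|v|\le C/\varrho$, (3.6) bounds the right-hand side by $C\|w\|_{W^{2,p'}}$ for every $1<p<\infty$. By density and duality, $z\in L^p(\Omega)$ for all finite $p$. Then (3.11) gives $\psi\in C^1(\bar\Omega)$. Consequently $v\in C(\Sigma)$ by (2.4), and $z=z_v$.

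*The constraints.* The vectors $(b_k-G(\bar u))/t_k$ converge to the vector $a$ given by
$$a_j=\int_\Omega\partial_yg_j(\bar y)z\,dx=\int_\Sigma\bar\varphi_jv\,d\sigma .$$
We use $(b_k,\lambda_k)\in\mathcal K$ for large $k$. If $j\notin I_0$, then $\lambda_{kj}=0$ and so $\xi_j=0$. If $j\le n_e$ or $\bar\lambda_j>0$, then $b_{kj}=0$ and so $a_j=0$. For the remaining indices, $a_j\le0$ and $\xi_ja_j=0$. Thus $v\in C_{\bar u}$ and $\xi\cdot a=0$.

Now take $w=\psi$ in (3.8) and use (3.11):
$$-\frac1{\beta-\alpha}\int_\Sigma|\nabla\bar\varphi|v^2\,d\sigma=\int_\Sigma v\psi\,d\sigma=\int_\Omega\bar qz_v^2\,dx+\xi\cdot a.$$
Hence $Q(v)=0$, and (3.9) gives $v=0$ and $z=0$. It follows that $\psi=\sum_{j\in I_0}\xi_j\bar\varphi_j$ and that $\psi$ vanishes on $\Sigma$. By (R2), $\xi=0$ and $\psi=0$. This contradicts (3.11). $\square$

## 4. FINITE ELEMENT APPROXIMATION OF (P)

Let $\{\mathcal T_h\}$ be a quasi-uniform family of triangulations: each element has diameter at most $Ch$ and contains a ball of radius $ch$. As in [3], the union $\bar\Omega_h$ of the elements is convex and its boundary vertices lie on $\Gamma$. Thus $\varrho\le Ch^2$ in $\Omega\setminus\Omega_h$. The barycenter $x_T$ of an element $T$ satisfies $\varrho(x_T)\ge ch$.

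Let $Y_h$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$. Let $U_{h,ad}$ be the set of controls in $U_{ad}$ that are constant on each element and equal to $\alpha$ in $\Omega\setminus\Omega_h$. The value outside $\Omega_h$ has no effect on the discrete state $y_h(u)\in Y_h$, which is defined by
$$\int_\Omega\big(\nabla y_h\cdot\nabla w_h+f(x,y_h)w_h\big)\,dx=\int_\Omega uw_h\,dx\qquad\forall w_h\in Y_h.$$
With $G_{hj}(u)=\int_\Omega g_j(x,y_h(u))\,dx$ and $G_h=(G_{h1},\dots,G_{hm})$, the discrete problem is
$$
(\mathrm P_h)\quad\begin{cases}\min G_{h0}(u_h),\quad u_h\in U_{h,ad},\\ G_{hj}(u_h)=0,\quad 1\le j\le n_e,\\ G_{hj}(u_h)\le0,\quad n_e<j\le m.\end{cases}
$$
We have $G_{hj}'(u)v=\int_\Omega\varphi_{hj}(u)v\,dx$, where $\varphi_{hj}(u)\in Y_h$ is the Galerkin solution of (2.1) with $y_h(u)$ in place of $y_u$. The rule (3.1) and the definition of a Lagrange multiplier carry over to $(\mathrm P_h)$.

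If $\bar\lambda_h$ is a Lagrange multiplier of $\bar u_h$, we write $\bar y_h=y_h(\bar u_h)$ and $\bar\varphi_h=\varphi_{h0}(\bar u_h)+\sum_j\bar\lambda_{hj}\varphi_{hj}(\bar u_h)$. Since $\int_T\bar\varphi_h\,dx=|T|\bar\varphi_h(x_T)$, the discrete optimality conditions read
$$(G_h(\bar u_h),\bar\lambda_h)\in\mathcal K,\qquad\bar u_h|_T=B(\bar\varphi_h)(x_T)\ \text{ whenever }\bar\varphi_h(x_T)\ne0.\tag{4.1}$$

**Lemma 4.1.** *For small $h$, all $u\in U_{ad}$ and $0\le j\le m$,*
$$\|y_u-y_h(u)\|_{L^2}+|G_j(u)-G_{hj}(u)|\le Ch^2,\qquad\|\varphi_j(u)-\varphi_{hj}(u)\|_\infty\le Ch^2|\log h|.\tag{4.2}$$

*Proof.* The discrete states and adjoint states are uniformly bounded, and their $L^2$ errors are $O(h^2)$; see [1, 5] and [3, Lem. 4.4]. This gives the first estimate.

The Ritz projection $R_h$ onto $Y_h$ satisfies $\|w-R_hw\|_\infty\le Ch^2|\log h|\,\|w\|_{C^2(\bar\Omega)}$ for $w$ vanishing on $\Gamma$; see Schatz and Wahlbin [24]. By an inverse inequality it also satisfies $\|R_hw\|_\infty\le C\|w\|_{H^2}$ on $W^{2,2}_\Gamma$. Now $R_h\varphi_j(u)-\varphi_{hj}(u)=R_hw$, where $w\in W^{2,2}_\Gamma$ solves
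$$-\Delta w=\partial_yg_j(y_u)-\partial_yg_j(y_h(u))-\partial_yf(y_u)\varphi_j(u)+\partial_yf(y_h(u))\varphi_{hj}(u).$$
The right-hand side is $O(h^2)$ in $L^2(\Omega)$, which proves the second estimate. $\square$

For $u\in U_{ad}$ let $\Pi_hu\in U_{h,ad}$ be given by the mean values of $u$ on the elements. Then $\Pi_hu\to u$ in $L^1(\Omega)$ and $\|\Pi_hu-u\|_*\le Ch$.

**Lemma 4.2.** *Let $u_k\to\bar u$ in $L^1(\Omega)$. Suppose either that every $u_k$ is a local solution of* (P), *or that $u_k$ is a local solution of $(\mathrm P_{h_k})$ with $h_k\to0$. Then $u_k$ has a Lagrange multiplier for large $k$, and any choice of these multipliers converges to $\bar\lambda$.*

*Proof.* Take any unit vectors satisfying (3.1), or its discrete version, at $u_k$. Let $(\mu_0,\mu)$ be a limit point. Then $\mu_j=0$ for $j\ge1$ outside $I_0$. Set $d=\sum_{j\ge0}\mu_j\bar\varphi_j$. Passing to the limit, with the test control $\Pi_{h_k}v$ in the discrete case, we get $\int_\Omega d\,(v-\bar u)\,dx\ge0$ for all $v\in U_{ad}$.

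Therefore $d\ge0$ on one side of $\Sigma$ and $d\le0$ on the other, so $d=0$ on $\Sigma$. Applying (R2) to $d-\mu_0\bar\varphi$ gives $\mu=\mu_0\bar\lambda$. The only limit point is thus $(1,\bar\lambda)/|(1,\bar\lambda)|$, and both assertions follow. $\square$

**Theorem 4.3.** *Let $\bar u$ be a regular bang-bang local solution of* (P) *satisfying* (3.9). *Then $\bar u$ is a strict local solution. For small $h$, the problems $(\mathrm P_h)$ have local solutions $\bar u_h$ with $\bar u_h\to\bar u$ in $L^1(\Omega)$.*

*Proof.* If $\bar u$ were not strict, there would be local solutions $u_k\neq\bar u$ converging to it. By Lemma 4.2 they have multipliers $\lambda_k\to\bar\lambda$. For large $k$ the function $\varphi(u_k,\lambda_k)$ belongs to $\mathcal N$, so its zero set is negligible and $u_k=B(\varphi(u_k,\lambda_k))$. Theorem 3.3 with $b=G(u_k)$ gives $y_{u_k}=\bar y$, a contradiction.

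Next we construct feasible discrete controls. By (2.2), (3.2), (3.5) and (4.2), the continuous map
$$c\mapsto c-\Big(G_{hj}\big(\Pi_hu[\textstyle\sum_{i\in I_0}c_iv_i]\big)\Big)_{j\in I_0}$$
is bounded by $C(|c|^2+h)$. It therefore has a fixed point $c=O(h)$. The corresponding controls $\hat u_h=\Pi_hu[\sum c_iv_i]$ converge to $\bar u$ in $L^1(\Omega)$. They satisfy the constraints in $I_0$ with equality, and the others strictly for small $h$.

Choose a closed $L^1$ ball around $\bar u$ in which $\bar u$ is the only minimizer of (P). Let $\bar u_h$ minimize $G_{h0}$ over the feasible controls of $(\mathrm P_h)$ in this ball. By Lemmas 2.1 and 4.1, every weak\* limit point of $\bar u_h$ is feasible, lies in the ball, and has cost at most $\lim G_{h0}(\hat u_h)=J(\bar u)$. Hence $\bar u_h\to\bar u$ weakly\*. Since $\bar u$ is bang-bang,
$$\|\bar u_h-\bar u\|_{L^1}=\int_\Omega\operatorname{sign}(\bar\varphi)(\bar u_h-\bar u)\,dx\to0.$$
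So $\bar u_h$ is interior to the ball for small $h$, and it is a local solution of $(\mathrm P_h)$. $\square$

## 5. ERROR ESTIMATES ON QUASI-UNIFORM MESHES

In this section and the next, $\bar u$ is a regular bang-bang local solution of (P) satisfying (3.9). The controls $\bar u_h$ are any local solutions of $(\mathrm P_h)$ converging to $\bar u$ in $L^1(\Omega)$, the vectors $\bar\lambda_h$ are any associated Lagrange multipliers, and $h$ is small. We set
$$E_h=\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|\bar\varphi-\bar\varphi_h\|_{L^\infty(\Omega)}+|\bar\lambda-\bar\lambda_h|,\qquad\eta_h=\|\bar u_h-B(\bar\varphi_h)\|_*.$$
By (4.1), $\eta_h$ measures the defect made when the control $B(\bar\varphi_h)$ is rounded to a constant on each element.

We also use the continuous adjoint state $\varphi^h=\varphi(\bar u_h,\bar\lambda_h)$ and the function $s^h=\varphi^h/\varrho$. By Lemmas 2.1, 4.1 and 4.2,
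$$\varphi^h\to\bar\varphi\ \text{ in }C^3(\bar\Omega),\qquad s^h\to\bar s\ \text{ in }C^2(\bar\Omega),\qquad\|\varphi^h-\bar\varphi_h\|_\infty\le\delta_h:=Ch^2|\log h|.\tag{5.1}$$
In particular $\varphi^h\in\mathcal N$, and (4.1) implies
$$\bar u_h|_T=B(\varphi^h)(x_T)\quad\text{whenever }|\varphi^h(x_T)|>\delta_h.\tag{5.2}$$
Therefore $\bar u_h=B(\varphi^h)$ on all of $T$ unless $|s^h(x_T)|\le Ch+\delta_h/\varrho(x_T)$. Considering separately the cases $\varrho(x_T)\ge h|\log h|$ and $ch\le\varrho(x_T)<h|\log h|$, we obtain
$$\{\bar u_h\ne B(\varphi^h)\}\subset\{|s^h|\le Ch\}\cup\{\varrho+|s^h|\le Ch|\log h|\}\cup(\Omega\setminus\Omega_h).\tag{5.3}$$
By (R1), the last two sets have measure $O(h^2|\log h|^2)$.

**Theorem 5.1.** *Under the above assumptions,*
$$E_h\le C(\eta_h+h^2|\log h|),\qquad\eta_h\le C(E_h+h^2).$$

*Proof.* By (3.7) and (5.1), $\|\bar u_h-B(\varphi^h)\|_*\le\eta_h+C\delta_h$. The first inequality follows from Theorem 3.3, with $(u,\lambda,b)=(\bar u_h,\bar\lambda_h,G_h(\bar u_h))$, together with (4.2). For the second, write $\eta_h\le\|\bar u_h-\bar u\|_*+\|B(\bar\varphi)-B(\bar\varphi_h)\|_*$ and use (2.2), (4.2) and (3.7). $\square$

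**Theorem 5.2.** *Under the same assumptions,*
$$\|\bar u-\bar u_h\|_{L^1(\Omega)}+E_h\le Ch.$$
*Moreover, $\bar u_h=\bar u$ at almost every point of $\Omega_h$ whose distance from $\Sigma$ exceeds $Ch$ and whose distance from $\Sigma\cap\Gamma$ exceeds $Ch|\log h|$. The last restriction is void if $\Sigma\subset\Omega$.*

*Proof.* By (5.2), $\bar u_h$ differs from $B(\varphi^h)$ only where $|\varphi^h|\le Ch$. Lemma 3.1(i) gives $\eta_h\le Ch$, and hence $E_h\le Ch$.

By (4.1), $\bar u_h$ then differs from $\bar u$ only where $|\bar\varphi|\le Ch$. Thus (3.6) gives $\|\bar u_h-\bar u\|_{*,4}\le Ch$. From (2.2), the embedding $W^{2,4}(\Omega)\subset C^1(\bar\Omega)$ and (2.4) we deduce $\|s^h-\bar s\|_\infty\le Ch$. So (5.3) remains true with $\bar u$ and $\bar s$ in place of $B(\varphi^h)$ and $s^h$. The remaining assertions follow from this inclusion and (R1). $\square$

**Remark 5.3.** Suppose that the controls are not required to be constant on the elements, as in [11]. The proofs of Lemma 4.2 and Theorems 4.3 and 5.1 are unchanged. In this case $\bar u_h=B(\bar\varphi_h)$ outside $\{\bar\varphi_h=0\}\subset\{|\varphi^h|\le\delta_h\}$, so that $E_h\le Ch^2|\log h|$. Every larger contribution to $E_h$ is thus caused by the rounding.

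## 6. ERROR ESTIMATES ON BLOCKWISE UNIFORM MESHES

A triangulation of $\mathbb R^n$ is *periodic* if it is locally finite and invariant under a lattice of translations of rank $n$.

**Definition 6.1.** The family $\{\mathcal T_h\}$ is *blockwise uniform* near $\Sigma$ if there are finitely many disjoint open convex polyhedra $P_i$, periodic triangulations $\mathcal S_i$, vectors $t_{i,h}$ and a constant $c_0$ such that:

1. the closures of the $P_i$ cover a neighborhood of $\Sigma$ in $\bar\Omega$;
2. $\Sigma$ is not tangent to any facet of a $P_i$ at a common point;
3. every simplex of $t_{i,h}+h\mathcal S_i$ that lies in $P_i\cap\Omega$, at distance at least $c_0h$ from the boundary of this set, belongs to $\mathcal T_h$.

One example is a uniform grid fitted to $\Gamma$ in a layer of width $O(h)$. Another is the repeated regular refinement of an arbitrary coarse triangulation (Freudenthal's refinement if $n=3$). Here $\Sigma$ must cross the coarse faces transversally and avoid the coarse elements that are modified to fit $\Gamma$.

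We consider three cases, each with its own rate $\varepsilon_h$.

**(C1)** $n=2$, and the curvature of $\Sigma$ has only simple zeros, none of them on $\Gamma$. Then $\varepsilon_h=h^{4/3}$.

**(C2)** $n=3$, and the Gaussian curvature of $\Sigma$ never vanishes. Then $\varepsilon_h=h^{3/2}|\log h|$.

**(C3)** $n=3$, and at each point of $\Sigma$ some principal curvature is nonzero. Then $\varepsilon_h=h^{6/5}$.

Condition (C1) makes sense because $\Sigma\cap\Omega$ is of class $C^3$.

Assume that the meshes are blockwise uniform and that one of these cases holds. Put
$$\varepsilon=\varepsilon_h,\qquad K=h/\varepsilon,\qquad\ell=h^{1/2}.$$
For small $h$ we have $h^{3/2}|\log h|\le\varepsilon=o(h)$. Extend $s^h$ and $\bar s$ to $\mathbb R^n$ by a fixed bounded linear extension operator for $C^2$. For $\tau=O(h)$ let
$$D_\tau=\{s^h<\tau\},\qquad S_\tau=\{s^h=\tau\}.$$

By (5.1), we can cover $\Sigma$ by finitely many fixed small open cylinders with the following property. In each of them, in suitable orthonormal coordinates, $S_\tau$ is a graph $x_n=F(x')$ over a ball of $\mathbb R^{n-1}$. The function $F$ is bounded in $C^2$, and one of the following holds uniformly in small $h$ and in $\tau$:

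- (a) $|\partial_1^2F|\ge c$. This occurs in cases (C1) and (C3).
- (b) $n=2$, $c\le|F'''|\le C$, and $F''$ has a zero. This occurs in case (C1).
- (c) $n=3$ and $|\nabla F(x')-\nabla F(z')|\ge c|x'-z'|$. This occurs in case (C2).

Fix smooth functions supported in these cylinders whose sum is $1$ on an open set $O\supset\Sigma$. Fix also $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\Sigma$.

Let $Z$ be the set of points of $\Omega$ within distance $3\ell$ of $\Gamma\cup\bigcup_i\partial P_i$. The surfaces $S_\tau$ are uniformly transversal to $\Gamma$ and to the facets. Hence, for all $z\in\mathbb R^n$ and $r>0$,
$$\sigma\big(S_\tau\cap Z\cap\{|x-z|<r\}\big)\le Cr^{n-2}\min\{r,\ell\}.\tag{6.1}$$
Choose $\chi_i\in C_c^\infty(P_i\cap\Omega)$ with $0\le\chi_i\le1$ and $|D^j\chi_i|\le C\ell^{-j}$ for $j=1,2$. We require $\chi_i=1$ on $(P_i\cap\Omega)\setminus Z$, and $\chi_i=0$ within distance $\ell$ of $\partial(P_i\cap\Omega)$.

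Let $w\in W^{2,2}_\Gamma$ have norm at most $1$, and extend it boundedly to $H^2(\mathbb R^n)$. Fix a block $P_i$ and write $\mathcal S_h=t_{i,h}+h\mathcal S_i$. Let $\Lambda$ be the period lattice of $\mathcal S_i$ and $\Lambda^*$ its dual lattice. In the next two lemmas, $W$ denotes either $\zeta$ or $\chi_iw$. In both cases $S_\tau\cap\operatorname{supp}W\subset O$, and
$$|W|\le C,\qquad|\nabla W|\le C(1+|\nabla w|+\ell^{-1}1_Z),\qquad\|\nabla W\|_{L^1(S_\tau)}\le C,\tag{6.2}$$
$$h^{n/2}\sum_{T\in\mathcal S_h}\|D^2W\|_{L^2(T)}\le C\ell^{-1}.\tag{6.3}$$
The last bound in (6.2) follows from the trace theorem and (6.1). For (6.3), note that
$$|D^2(\chi_iw)|\le C\big(|D^2w|+\ell^{-1}|\nabla w|+\ell^{-2}1_Z\big).$$
The first two terms are handled by the Cauchy–Schwarz inequality. For the third, the simplices meeting $Z$ have total volume $O(\ell)$.

We use the Fourier transform $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$. With $\nu_\tau$ the outer normal of $D_\tau$, set
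$$I(\xi)=\int_{S_\tau}W\,\frac{\xi\cdot\nu_\tau}{|\xi|}\,e^{-2\pi i\xi\cdot x}\,d\sigma,\qquad\omega_k=(1+|k|/K)^{-4}.$$
Sums over $k$ run over $\Lambda^*\setminus\{0\}$. We shall use the elementary bounds
$$\sum_k|k|^{-3/2}\omega_k\le CK^{n-3/2},\qquad h^2\sum_k|k|^{-2}\omega_k\le Ch^2K=Ch^3/\varepsilon\le C\varepsilon.\tag{6.4}$$
We also need van der Corput's lemma [22, Ch. VIII, §1.2]. If $|\Phi^{(j)}|\ge\mu>0$ on an interval, with $\Phi'$ monotone when $j=1$, then on that interval
$$\Big|\int e^{i\Phi}a\,dx\Big|\le C_j\mu^{-1/j}\big(\|a\|_\infty+\|a'\|_{L^1}\big).\tag{6.5}$$

**Lemma 6.2.** *With $C$ independent of $h$, $\tau$ and $w$,*
$$\sum_k\frac h{|k|}\,|I(k/h)|\,\omega_k\le C\varepsilon.$$

*Proof.* By the partition of unity, it suffices to treat one cylinder. There the integral has the form
$$I(\xi)=\int a(x')e^{-2\pi i\Phi(x')}dx',\qquad\Phi(x')=\xi'\cdot x'+\xi_nF(x').$$
The amplitude has compact support and satisfies $|a|\le C$ and $|\nabla a(x')|\le C(1+|\nabla W(x',F(x'))|)$. In particular $\|\nabla a\|_{L^1}\le C$.

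If $|\xi'|\ge(1+2\|\nabla F\|_\infty)|\xi_n|$, then $|\nabla\Phi|\ge c|\xi|$. One integration by parts gives $|I(\xi)|\le C|\xi|^{-1}$, and these frequencies contribute $O(\varepsilon)$ by (6.4). For the other frequencies $|\xi_n|\ge c|\xi|$, and we distinguish the three types of cylinder.

*Type* (a). Applying (6.5) with $j=2$ in the variable $x_1$ gives $|I(\xi)|\le C|\xi|^{-1/2}$. The sum is then at most $Ch^{3/2}K^{n-3/2}$. This equals $Ch^{4/3}$ in case (C1), where $K=h^{-1/3}$. It equals $Ch^{6/5}$ in case (C3), where $K=h^{-1/5}$.

*Type* (b). Let $x_0$ be the zero of $F''$, and put $d(\xi)=|\xi_1+\xi_2F'(x_0)|=|\Phi'(x_0)|$. We claim that
$$|I(\xi)|\le C\min\big\{|\xi|^{-1/3},\ (|\xi|\,d(\xi))^{-1/4}\big\}.\tag{6.6}$$
The first bound is (6.5) with $j=3$. For the second, let $\delta=c_1(d/|\xi|)^{1/2}$ with $c_1$ small. Where $|x-x_0|\ge\delta$ we have $|\Phi''|\ge c|\xi|\delta$, so this part of the integral is at most $C(|\xi|\delta)^{-1/2}$. Where $|x-x_0|\le\delta$ we have $|\Phi'|\ge d/2$, and $\Phi'$ is monotone on each side of $x_0$. This part is at most $C\min\{\delta,1/d\}\le C(\delta/d)^{1/2}$. Both bounds are $O((|\xi|d)^{-1/4})$, which proves (6.6).

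Consider a dyadic shell $R\le|k|<2R$, with $R\ge c$. For each integer $j\ge0$ it contains at most $CR$ points of $\Lambda^*$ with $j\le d(k)<j+1$, and it contains none if $j>CR$. Use the first bound in (6.6) for $j=0$ and the second for $j\ge1$. Without the factor $\omega_k$, the shell contributes at most
$$CR(h/R)^{4/3}+C\sum_{1\le j\le CR}R\,h^{3/2}R^{-5/4}j^{-1/4}\le C\big(h^{4/3}R^{-1/3}+h^{3/2}R^{1/2}\big).$$
Multiplying by $(1+R/K)^{-4}$ and summing over the shells gives $C(h^{4/3}+h^{3/2}K^{1/2})\le Ch^{4/3}$.

*Type* (c). Let $x_0$ minimize $|\nabla\Phi|$ on the closed ball. Then
$$2|\nabla\Phi(x')|\ge|\nabla\Phi(x')-\nabla\Phi(x_0)|\ge c|\xi|\,|x'-x_0|.$$
With a smooth cutoff, remove a disc around $x_0$ of radius comparable to $|\xi|^{-1/2}$. It contributes $O(|\xi|^{-1})$. On the rest, integrate by parts with the field $\nabla\Phi/|\nabla\Phi|^2$. This gives
$$|I(\xi)|\le\frac C{|\xi|}\Big(1+\int_{|\xi|^{-1/2}\le|x'-x_0|\le C}\Big[\frac{|\nabla a|}{|x'-x_0|}+\frac1{|x'-x_0|^2}\Big]dx'\Big).$$
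We bound $\nabla a$ by (6.2). The trace of $\nabla w$ is bounded in $L^2$, so the term $1+|\nabla w|$ contributes $O((\log|\xi|)^{1/2})$ to the integral. The term $\ell^{-1}1_Z$ contributes $O(|\log h|)$, by (6.1) applied on dyadic annuli. Thus $|I(\xi)|\le C|\xi|^{-1}\log|\xi|$ for $|\xi|\ge c/h$. The sum is at most $Ch^2K|\log h|=Ch^{3/2}\le C\varepsilon$. $\square$

Let $\rho\ge0$ be a smooth even function of integral one supported in the unit ball, and let $\rho_\varepsilon(x)=\varepsilon^{-n}\rho(x/\varepsilon)$.

**Lemma 6.3.** *With $C$ independent of $h$, $\tau$ and $w$,*
$$\Big|\sum_{T\in\mathcal S_h}|T|\,\big((W1_{D_\tau})*\rho_\varepsilon\big)(x_T)-\int_{D_\tau}W\,dx\Big|\le C\varepsilon.$$

*Proof.* The simplices of $\mathcal S_h$ fall into finitely many classes modulo $h\Lambda$. Poisson's formula, applied to each class, gives
$$\sum_{T\in\mathcal S_h}|T|g(x_T)=\int g\,dx+\sum_km_k\,\hat g(k/h),\qquad|m_k|\le1,$$
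for $g\in C_c^\infty(\mathbb R^n)$. Since $|\hat\rho(k/K)|\le C\omega_k$, we have to bound $\sum_k|\widehat{W1_{D_\tau}}(k/h)|\,\omega_k$. Green's formula for $W$ and $e^{-2\pi i\xi\cdot x}$ on $D_\tau$ yields
$$|\widehat{W1_{D_\tau}}(\xi)|\le C|\xi|^{-1}|I(\xi)|+C|\xi|^{-2}\|\nabla W\|_{L^1(S_\tau)}+C|\xi|^{-2}|\hat H(\xi)|,\qquad H=1_{D_\tau}\Delta W.$$
The first two terms contribute $O(\varepsilon)$, by Lemma 6.2, (6.2) and (6.4).

For the third, apply Parseval's identity to the $h\Lambda$-periodization of $H$. The translates of a simplex have disjoint interiors, so the triangle inequality and (6.3) give
$$\Big(\sum_k|\hat H(k/h)|^2\Big)^{1/2}\le Ch^{n/2}\sum_{T\in\mathcal S_h}\|H\|_{L^2(T)}\le C\ell^{-1}.$$
As $\sum_k|k|^{-4}<\infty$ for $n\le3$, the third term contributes at most $Ch^2\ell^{-1}=Ch^{3/2}$. $\square$

We can now prove the superconvergence estimate.

**Theorem 6.4.** *Let $\bar u$ be a regular bang-bang local solution of* (P) *satisfying* (3.9). *Let $\bar u_h$ be local solutions of $(\mathrm P_h)$ converging to $\bar u$ in $L^1(\Omega)$, with Lagrange multipliers $\bar\lambda_h$. Suppose that the meshes are blockwise uniform near $\Sigma$. Then, for small $h$,*
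$$\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|\bar\varphi-\bar\varphi_h\|_{L^\infty(\Omega)}+|\bar\lambda-\bar\lambda_h|\le C\begin{cases}h^{4/3}&\text{in case (C1)},\\ h^{3/2}|\log h|&\text{in case (C2)},\\ h^{6/5}&\text{in case (C3)}.\end{cases}$$

*Proof.* Write $\bar u_h=\alpha+(\beta-\alpha)\theta_h$ with $0\le\theta_h\le1$. In $\Omega$ we have $B(\varphi^h)=\alpha+(\beta-\alpha)1_{D_0}$. By Theorem 5.1, (3.7) and (5.1), it suffices to prove
$$\Big|\int_\Omega(\theta_h-1_{D_0})w\,dx\Big|\le C\varepsilon$$
for all $w$ as above.

By (6.1) and the coarea formula, $|\{|s^h|\le Ch\}\cap Z|\le Ch\ell$. Together with (5.3), this shows that replacing $w$ by $\sum_i\chi_iw$ changes the integral by $O(h^{3/2})$. We may therefore consider one block and $W=\chi_iw$. By Lemma 6.3 it remains to prove that $\sum_{T\in\mathcal S_h}|e_T|\le C\varepsilon$, where
$$e_T=\int_T\theta_hW\,dx-|T|\,\big((W1_{D_0})*\rho_\varepsilon\big)(x_T).$$
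The ball of center $x_T$ and radius $\varepsilon$ lies in $T$, so $e_T=0$ unless $T$ meets $\operatorname{supp}W$. The simplices that meet $\operatorname{supp}W$ belong to $\mathcal T_h$ and satisfy $\varrho(x_T)\ge c\ell$. Call such a simplex *critical* if $|s^h(x_T)|\le M\varepsilon$, where $M>\sup_h\|\nabla s^h\|_\infty$ is a large constant.

Suppose that $T$ is not critical. Then $|\varphi^h(x_T)|\ge cM\ell\varepsilon>\delta_h$ if $M$ is large, and (5.2) gives $\theta_h|_T=1_{D_0}(x_T)$. Moreover, $1_{D_0}$ is constant on the ball of center $x_T$ and radius $\varepsilon$. Hence
$$|e_T|\le\Big|\int_TW\,dx-|T|(W*\rho_\varepsilon)(x_T)\Big|\le Ch^{2+n/2}\|D^2W\|_{L^2(T)}.$$
The last inequality is the Bramble–Hilbert lemma: the functional vanishes on affine functions and is bounded by $2|T|\,\|W\|_{L^\infty(T)}$. By (6.3), these simplices contribute $O(h^{3/2})$.

If $T$ is critical, then $|e_T|\le C|T|$. The nonnegative function
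$$\big(\zeta\,(1_{D_{2M\varepsilon}}-1_{D_{-2M\varepsilon}})\big)*\rho_\varepsilon$$
equals $1$ at its barycenter. Apply Lemma 6.3 to $\zeta$, with $\tau=\pm2M\varepsilon$. The total volume of the critical simplices is then at most
$$\int_{\{|s^h|\le2M\varepsilon\}}\zeta\,dx+C\varepsilon\le C\varepsilon.\qquad\square$$

The theorem also locates the switching surface more accurately than the mesh size. Indeed, the computable control $B(\bar\varphi_h)$ equals $\bar u$ wherever $|\bar\varphi|>E_h$. On any compact subset of $\Omega$, it therefore differs from $\bar u$ only within distance $O(\varepsilon_h)$ of $\Sigma$.

## 7. OPTIMALITY OF THE ESTIMATES AND THE CIRCLE PROBLEM

In this section $n=2$. Let $\mathcal S'$ be the triangulation obtained by cutting each unit square with integer vertices along its diagonal of slope $-1$. Its triangles have area $1/2$, and their barycenters are congruent to $(\frac13,\frac13)$ or $(\frac23,\frac23)$ modulo $\mathbb Z^2$.

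**Theorem 7.1.** *Let $\bar u$ be a regular bang-bang control, and suppose that $\Sigma$ has a horizontal tangent at $x^0\in\Sigma\cap\Omega$. For $t\in[0,1]^2$, let $\mathcal T_{h,t}$ satisfy the assumptions of Section 4 uniformly in $t$, and coincide with $h(t+\mathcal S')$ in a fixed neighborhood of $x^0$. Let $(\bar u_{h,t},\bar\lambda_{h,t})$ satisfy* (4.1) *on this mesh, with discrete state $\bar y_{h,t}$. Then, for some $c>0$ and all small $h$,*
$$\sup_t\big(\|\bar y-\bar y_{h,t}\|_{L^2}+|\bar\lambda-\bar\lambda_{h,t}|\big)\ge\begin{cases}ch&\text{if $\Sigma$ is straight near }x^0,\\ ch^{4/3}&\text{if the curvature has a simple zero at }x^0.\end{cases}$$

*Proof.* Let $\delta$ be the supremum plus $h^2|\log h|$. We may assume $\delta\le1$. By (2.2) and (4.2), for every $t$,
$$\|\bar u_{h,t}-\bar u\|_*+\|\bar\varphi_{h,t}-\bar\varphi\|_\infty\le C_1\delta.$$
Fix a smooth $w\ge0$, supported in a small neighborhood of $x^0$, with $w(x^0)=1$. Put
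$$\mathcal D(t)=\sum_{T\in h(t+\mathcal S')}|T|\,(B(\bar\varphi)w)(x_T)-\int_\Omega\bar uw\,dx.$$
The midpoint rule for $w$ has total error $O(h^2)$. By (4.1), $\bar u_{h,t}|_T=B(\bar\varphi)(x_T)$ if $|\bar\varphi(x_T)|>C_1\delta$. Consequently
$$|\mathcal D(t)|\le C\delta+C\sum_T|T|\,1_A(x_T),\qquad A=\{|\bar\varphi|\le C_1\delta\}\cap\operatorname{supp}w.$$
The integral of the last sum over $t\in[0,1]^2$ is $|A|\le C\delta$. Hence $\int|\mathcal D|\,dt\le C\delta$.

On the other hand, unfolding the sum and using $\frac12(e^{2\pi i/3}+e^{4\pi i/3})=-\frac12$, we find
$$\int_{[0,1]^2}\mathcal D(t)e^{-2\pi it_2}\,dt=-\frac12\int_\Omega\bar uw\,e^{-2\pi ix_2/h}\,dx.$$
Write $\Sigma$ near $x^0$ as $x_2=F(x_1)$. Integrating twice by parts in $x_2$ on each side of $\Sigma$, we conclude that
$$h\,\Big|\int w(x_1,F(x_1))\,e^{-2\pi iF(x_1)/h}\,dx_1\Big|\le C\delta.$$
If $F$ is constant, the modulus of this integral is a positive constant. This proves the first bound.

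In the second case $F'=F''=0\ne F'''$ at $x_1^0$. Substitute $x_1=x_1^0+h^{1/3}r$. By (6.5) with $j=1$, the range $|r|>R$ contributes $O(h^{1/3}R^{-2})$. On $|r|\le R$ we use Taylor's formula. Letting $h\to0$ and then $R\to\infty$, the modulus of the integral divided by $h^{1/3}$ tends to
$$\Big|\int_{\mathbb R}e^{-\pi iF'''(x_1^0)r^3/3}\,dr\Big|.$$
This is a positive multiple of the Airy value $\operatorname{Ai}(0)\neq0$. The second bound follows. $\square$

Both situations occur. Let $\Sigma$ be a smooth simple closed curve inside a convex polygon $P$ with $\bar P\subset\Omega$. Choose a smooth $\bar s$ having $\Sigma$ as its nondegenerate zero set, and take $m=0$, $f=0$ and $L(x,y)=-y\,\Delta(\varrho\bar s)(x)$. Then $J(u)=\int_\Omega\varrho\bar s\,u\,dx$. The solution is regular, and it satisfies (3.9) because $\bar q=0$. Meshes coinciding with $h(t_h+\mathcal S')$ on $P$ are blockwise uniform for any choice of $t_h$. Thus the order $1$ for $E_h$ in Theorem 5.2 and the order $4/3$ in Theorem 6.4 are optimal in dimension two.

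It remains to ask for the exact order when the curvature does not vanish. We examine the simplest problem with a state constraint. Let $\Omega=\{|x|<3\}$, $\alpha=0$, $\beta=1$ and $f=0$. Choose $\phi_1\in C_c^\infty(\Omega)$ with $\phi_1=1$ on $\{|x|\le2\}$. Choose $\phi_0\in C^\infty(\bar\Omega)$ equal to $|x|^2-1$ on $\{|x|\le2\}$, positive for $1<|x|<3$, and vanishing on $\Gamma$ with nonzero gradient. Take $n_e=1$, $n_i=0$ and
$$L(x,y)=-y\,\Delta\phi_0(x),\qquad g_1(x,y)=-y\,\Delta\phi_1(x)-\tfrac19.\tag{7.1}$$
Then $J(u)=\int_\Omega\phi_0u\,dx$ and $G_1(u)=\int_\Omega\phi_1u\,dx-\pi$. The unique solution $\bar u$ is the indicator function of the unit disc, with $\bar\lambda=0$. Conditions (R1), (R2) and (3.9) hold.

Let $\mathcal S''$ be obtained by cutting each unit square centered at an integer point along both diagonals. Let $\mathcal S$ coincide with $\mathcal S'$ in $\{x_2\ge0\}$ and with $\mathcal S''$ in $\{x_2\le-\frac12\}$. In the strip between them, join each point $(j,0)$, $j\in\mathbb Z$, to the points $(j\pm\frac12,-\frac12)$. This gives a conforming triangulation of the plane by right isosceles triangles. Finally, let
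$$N(Y)=\#\{(a,b)\in\mathbb Z^2:a^2+b^2\le Y\},\qquad\mathcal P(Y)=N(Y)-\pi Y.$$

**Theorem 7.2.** *Consider problem* (7.1). *For every small real $h>0$, let $\mathcal T_h$ satisfy the assumptions of Section 4 and coincide with $h\mathcal S$ on $\{|x|\le2\}$. Let $\bar u_h$ and $\bar\lambda_h$ be as in Section 5. Then, for each $\gamma\in(1,2)$,*
$$|\bar\lambda-\bar\lambda_h|=O(h^\gamma)\ \text{ as }h\to0\qquad\Longleftrightarrow\qquad\mathcal P(Y)=O(Y^{1-\gamma/2})\ \text{ as }Y\to\infty.$$

*Proof.* Put $\theta=1-\gamma/2\in(0,\frac12)$. Let $M(Y)$, $M'(Y)$ and $M''(Y)$ be the total area of the triangles with $|x_T|^2\le Y$ in $\mathcal S$, $\mathcal S'$ and $\mathcal S''$ respectively. We show that both statements are equivalent to
$$M(Y)=\pi Y+O(Y^\theta).\tag{7.2}$$

*The lattice point count.* The barycenters of $\mathcal S'$ are the points $(a,b)/3$ with $a\equiv b\not\equiv0\pmod3$. By the symmetry $b\mapsto-b$,
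$$M'(Y)=\tfrac14\,\#\{a^2+b^2\le9Y:\ 3\nmid a,\ 3\nmid b\}.$$
The triangles of $\mathcal S''$ have area $1/4$. Their barycenters are the points $(a,b)/3$ for which exactly one of $a,b$ is divisible by $3$. Therefore
$$M'(Y)+M''(Y)=\tfrac14\big(N(9Y)-N(Y)\big).$$

For each of the three triangulations, subtract the indicator function of $\{|x|^2\le Y\}$ from that of the union of the counted triangles. Call the results $r$, $r'$ and $r''$. They are supported within a bounded distance of the circle, and $r'$ and $r''$ are even. Moreover, $r=r'$ for $x_2>0$ and $r=r''$ for $x_2<-\frac12$. The remaining strip meets their supports in a set of bounded area. Hence $\int r=\frac12\int r'+\frac12\int r''+O(1)$, that is,
$$M(Y)-\pi Y=\tfrac18\big(\mathcal P(9Y)-\mathcal P(Y)\big)+O(1).$$
Thus $\mathcal P(Y)=O(Y^\theta)$ implies (7.2). The converse follows by adding this identity at the points $Y/9,Y/9^2,\dots$ that exceed $1$.

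*The multiplier.* By Theorem 5.2, $\bar\lambda_h=O(h)$, and $\bar u_h=\bar u$ outside an $O(h)$ neighborhood of the unit circle. The discrete constraint and (4.2) then give
$$\int_\Omega\bar u_h\,dx-\pi=G_1(\bar u_h)-G_{h1}(\bar u_h)=O(h^2).$$
Again by (4.2), $\bar\varphi_h(x)=|x|^2-1+\bar\lambda_h+O(h^2|\log h|)$ for $|x|\le2$. Set $Y=h^{-2}$. From (4.1) we obtain
$$M(Y-\bar\lambda_hY-C\log Y)-C\le\pi Y\le M(Y-\bar\lambda_hY+C\log Y)+C.\tag{7.3}$$
If (7.2) holds, then (7.3) gives $|\bar\lambda_h|Y=O(Y^\theta)$. This says that $\bar\lambda_h=O(h^\gamma)$.

Conversely, suppose that $|\bar\lambda_h|Y=O(Y^\theta)$. Since $M$ is nondecreasing, (7.3) gives
$$M(Y-CY^\theta)-C\le\pi Y\le M(Y+CY^\theta)+C$$
for all large real $Y$. Every large number can be written in each of the forms $Y-CY^\theta$ and $Y+CY^\theta$. Hence (7.2) holds. $\square$

Huxley [17] proved that $\mathcal P(Y)=O(Y^\theta)$ for every $\theta>131/416$, and Hardy [15] proved that $\mathcal P(Y)$ is not $O(Y^{1/4})$. In Theorem 7.2 the multipliers therefore converge with every order below $285/208\approx1.370$, but not with order $3/2$. They converge with every order below $3/2$ if and only if the conjectured bound $\mathcal P(Y)=O(Y^{1/4+\epsilon})$ holds for all $\epsilon>0$. In dimension three we do not claim that the orders of Theorem 6.4 are optimal.
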